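# A Short Proof for Linear-Time Fair $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair summary of a data set contains a prescribed number of points from each of $m$ demographic groups. Kleindessner, Awasthi and Morgenstern showed that, under this constraint, the $k$-center objective can be approximated within a factor of $3\cdot2^{m-1}-1$ in time linear in $k$ and in the size of the data set. Later work reached the factor 3 by searching over prefixes of the greedy solution and over radii, solving a matching problem at each step. We show that both searches can be dropped. Once the cost of moving a greedy center is capped at half its insertion distance, a single bottleneck assignment gives the factor 3, and a naive implementation meets the original time bound. The proof rests on one pigeonhole lemma. The same lemma gives a short proof of the original theorem for the original algorithm.

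## 1. Introduction

A large data set is often presented to a user through a few of its elements. One way to select them is $k$-center clustering, which asks for $k$ points such that every data point is close to one of them. When the data describe people, such a selection may neglect a demographic group. Kleindessner et al. (2019) therefore prescribe the number of centers from each of $m$ groups, and also allow a set $C_0$ of centers to be fixed in advance.

Their main result (their Theorem 2) says that a recursive algorithm approximates this problem on $n$ points within a factor of $3\cdot2^{m-1}-1$, in time
$$\mathcal O\big((|C_0|m+km^2)\,n+km^4\big).\tag{1}$$
Jones et al. (2020) obtained the factor 3 in time $\mathcal O(kn)$, for $C_0=\emptyset$. They start from the greedy centers of Gonzalez (1985) and move them into the required groups. Only a prefix of these centers matters, but its length depends on the unknown optimal value. They therefore search for a prefix and then for a radius, and they need a fast maximum-flow routine to keep the total time linear.

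We observe that the prefix never has to be found. A cap on the moving costs makes every center outside it cheap to move anywhere, so all $k$ centers can be treated alike. The resulting proof has no recursion, no search over prefixes or radii, and no appeal to results on flows or matchings (Theorem 1). Since the theorem of Kleindessner et al. concerns a particular algorithm, we also prove it for that algorithm (Theorem 2).

**Outline of the paper** Section 2 defines the problem and states the pigeonhole lemma. Section 3 contains both theorems with complete proofs. Section 4 compares them with earlier work, and Section 5 concludes. Appendix A, which neither theorem needs, removes the dependence on $m$ from the running time.

**Notation** We write $[l]=\{1,\dots,l\}$ and $d(s,F)=\min_{c\in F}d(s,c)$, with $d(s,\emptyset)=\infty$.

## 2. Definition of Fair $k$-Center and the Greedy Strategy

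Let $d$ be a metric on a set $S$ of $n$ points, and assume that it can be evaluated in constant time. The set $S$ is partitioned into nonempty groups $S_1,\dots,S_m$. We are given $C_0\subseteq S$ and integer quotas $0\le k_j\le|S_j|$ with sum $k\ge1$. The fair $k$-center problem is
$$\underset{C\subseteq S:\ |C\cap S_j|=k_j,\ j\in[m]}{\text{minimize}}\quad\max_{s\in S}\ d(s,C\cup C_0).\tag{2}$$
Throughout, $r$ denotes its optimal value. For $H\subseteq[m]$ we put $S_H=\bigcup_{j\in H}S_j$ and $k_H=\sum_{j\in H}k_j$. A set that exceeds no quota can be *padded* with arbitrary points to a feasible set, and this does not increase its cost.

Algorithm 1 is the greedy strategy of Gonzalez (1985) with a set $F$ of fixed centers. We call the points it selects *pivots*.

> **Algorithm 1** Greedy strategy
>
> **Input:** $X,F\subseteq S$ and $l\le|X|$
>
> For $i=1,\dots,l$, choose $a_i\in X\setminus\{a_1,\dots,a_{i-1}\}$ farthest from $F\cup\{a_1,\dots,a_{i-1}\}$, and let $R_i$ be its distance from that set.

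Storing each point's distance to the current centers gives running time $\mathcal O((l+|F|)n)$. By the choice of $a_i$,
$$R_i\ge d(s,F\cup\{a_1,\dots,a_{i-1}\})\qquad\text{for all }s\in X.\tag{3}$$

The following lemma is the only fact about optimal solutions that we use.

**Lemma 1.** *Let $H\subseteq[m]$. Among any $k_H+1$ points of $S$ with pairwise distances greater than $2r$, one lies within distance $r$ of $C_0\cup(S\setminus S_H)$.*

*Proof.* Otherwise each of them is within $r$ of one of the $k_H$ centers that an optimal solution has in $S_H$. Two of them share a center, and so are within $2r$ of each other. ∎

## 3. Linear-time Approximation Algorithms

The two subsections are independent of each other.

### 3.1. Fair $k$-Center with a Single Assignment

Run Algorithm 1 with $X=S$, $F=C_0$ and $l=k$. We want to assign $k_j$ pivots to each group $j$, and then replace each pivot by the nearest point of its assigned group.

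Some pivots may have to move very far. For example, take $S_1=\{0,1\}$ and $S_2=\{D,D+\frac12\}$ on the line, with $D$ large, quotas $1$ and $2$, and $C_0=\emptyset$. Here $r=1$. The pivots may be $0,\ D+\frac12,\ 1$, and then one of them must move by at least $D-1$. Moving the last one does no harm, since it was close to an earlier pivot when it was chosen.

This suggests defining the cost of assigning $a_i$ to group $j$ as
$$w(i,j)=\min\{\,d(a_i,S_j),\ R_i/2\,\}.$$
For the analysis, let $A=\{a_i:R_i>2r\}$. The points of $A$ are more than $2r$ away from one another and from $C_0$.

**Lemma 2.** *Let $H\subseteq[m]$. Among any $k_H+1$ pivots there is a pivot $a_i$ with $w(i,j)\le r$ for some $j\notin H$.*

*Proof.* Since $k_H+1\le k$, we have $H\ne[m]$. If one of these pivots, say $a_i$, is not in $A$, then $w(i,j)\le R_i/2\le r$ for every $j$. If all are in $A$, none is within $r$ of $C_0$, so by Lemma 1 one is within $r$ of a group outside $H$. ∎

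Call group $j$ *overfull* if more than $k_j$ pivots are assigned to it, and *underfull* if fewer are. Algorithm 2 passes pivots from overfull to underfull groups, always exploring the cheapest available move.

> **Algorithm 2** Approximation algorithm for (2)
>
> 1. Compute the pivots, a nearest point $p_{ij}\in S_j$ to $a_i$ for all $i$ and $j$, and the costs $w$. Let $\sigma(i)$ be the group containing $a_i$.
> 2. While some group $j_0$ is overfull under the assignment $\sigma$:
>    - **(a)** Set $H=\{j_0\}$.
>    - **(b)** While no group in $H$ is underfull, take a cheapest pair $(i,j)$ with $\sigma(i)\in H$ and $j\notin H$, draw an arc $\sigma(i)\to j$ labeled $i$, and add $j$ to $H$.
>    - **(c)** The arcs just drawn form a tree rooted at $j_0$. For each arc on its path from $j_0$ to the underfull group, with label $i$ and head $j$, set $\sigma(i)=j$.
> 3. Pad $\{p_{i\sigma(i)}:i\in[k]\}$ and return the result.

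**Theorem 1.** *Algorithm 2 is a 3-approximation algorithm for (2), and a 2-approximation algorithm if $m=1$. It runs in time $\mathcal O((k+|C_0|)n+k^2m^2)$.*

For every $m$ this factor is at most $3\cdot2^{m-1}-1$. Since $k\le n$, the running time is within (1).

*Proof.* *Every assignment costs at most $r$.* Initially $w(i,\sigma(i))=0$. Whenever a pair is sought in (b), the set $H$ contains an overfull group and no underfull one, so more than $k_H$ pivots are assigned to it. By Lemma 2, an eligible pair exists and the cheapest one costs at most $r$. Hence $w(i,\sigma(i))\le r$ at all times.

*The quotas are met in the stated time.* Step (c) takes one pivot from an overfull group, gives one to an underfull group, and preserves all other counts. After at most $k$ such steps every quota is met. Each is preceded by fewer than $m$ scans of the $km$ pairs, so Step 2 takes time $\mathcal O(k^2m^2)$. Steps 1 and 3 take time $\mathcal O((k+|C_0|)n)$.

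*Every point is within $2r$ of $C_0\cup A$.* Suppose $s$ is not. By (3), if $a_1,\dots,a_{i-1}\in A$ then $a_i\in A$, so all $k$ pivots lie in $A$. Then $A\cup\{s\}$ contradicts Lemma 1 with $H=[m]$.

*Conclusion.* For $a_i\in A$ we have $w(i,\sigma(i))\le r<R_i/2$, and therefore $d(a_i,p_{i\sigma(i)})\le r$. Thus every point is within $2r+r$ of $C_0$ or of a returned center. If $m=1$, the pivots themselves are returned, and the bound is $2r$. ∎

### 3.2. Fair $k$-Center with the Recursive Algorithm

We now turn to Algorithm 4 of Kleindessner et al. (2019). It clusters the data around the pivots and moves centers only within their clusters. It then starts again on the groups whose quotas it could not settle.

Algorithm 3 writes this recursion as a loop, in which $H$ is the set of unsettled groups and $X$ is the set of remaining points. Given disjoint clusters $L_i$ with centers $c_i\in L_i$, the *exchange graph* on $H$ has an arc $j\to j'$ if some cluster has its center in $S_j$ and meets $S_{j'}$. The words overfull and underfull now refer to the number of centers $c_i$ in a group of $H$.

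> **Algorithm 3** The algorithm of Kleindessner et al.
>
> Set $X=S$, $H=[m]$ and $C=\emptyset$. While $H\neq\emptyset$, perform the following round.
>
> 1. Run Algorithm 1 on $X$ with $F=C_0\cup C$ and $l=k_H$. If $|H|=1$, add the pivots to $C$ and leave the loop.
> 2. Assign each point of $X$ to a nearest element of $F\cup\{a_1,\dots,a_l\}$, each pivot to itself. Let $L_i$ be the cluster of $a_i$, and set $c_i=a_i$.
> 3. While the exchange graph has a path from an overfull to an underfull group, take a shortest path between two such groups. For each of its arcs $j\to j'$ in turn, replace some $c_i\in S_j$ by a point of $L_i\cap S_{j'}$.
> 4. Let $G$ consist of the overfull groups and all groups reachable from them. Add the centers outside $S_G$ to $C$. Set $X=\bigcup_{i:\,c_i\in S_G}L_i$ and $H=G$.
>
> Pad $C$ and return it.

The original also keeps the fixed centers in the data set of each recursive call. This has no effect, since they are at distance zero from $F$. Ties at distance zero arise only if $|S\setminus C_0|<k$, and we break them so that the pivots are distinct points of $X$, each keeping its own group.

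**Theorem 2** (Kleindessner et al., 2019, Theorem 2). *Algorithm 3 is a $(3\cdot2^{m-1}-1)$-approximation algorithm for (2), and it can be implemented within the time bound (1).*

*Proof.* Put $\rho_t=(3\cdot2^{t-1}-1)r$, so that $\rho_t\ge2r$ and $2\rho_t=\rho_{t+1}-r$. We show that at the start of round $t$,
$$|H|\le m-t+1,\qquad X\subseteq S_H,\qquad |X|\ge k_H,\tag{4}$$
$$d(y,C_0\cup C)\le\rho_t-r\qquad\text{for all }y\in C_0\cup(S\setminus X).\tag{5}$$
Both are clear for $t=1$. Assume that they hold for $t$.

*After Step 1, every $s\in X$ is within $\rho_t$ of $F$ or of a pivot.* Otherwise, by (3), $s$ and the pivots are $k_H+1$ points more than $\rho_t$ away from one another and from $F$. By Lemma 1, one of them is within $r$ of $C_0\cup(S\setminus S_H)\subseteq C_0\cup(S\setminus X)$. By (5) it is within $\rho_t$ of $F$, a contradiction.

*Steps 2–4 preserve (5).* A point that leaves $X$ was either assigned to $F$ or lies in a cluster whose center joins $C$. Clusters have diameter at most $2\rho_t$. In both cases the point is within $2\rho_t=\rho_{t+1}-r$ of the new $C_0\cup C$.

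*Steps 2–4 preserve (4).* In Step 3, an arc $j\to j'$ is still available when its turn comes, because the earlier arcs of the path removed no center from $S_j$. Each path lowers the count of an overfull group, raises that of an underfull group, and preserves the other counts. So Step 3 ends after at most $k$ paths, and $G$ then contains every overfull group and no underfull one. The counts sum to $k_H$, so either $G$ is empty or some group is underfull. Either way $G\ne H$. No arc leaves $G$, so the new $X$ lies in $S_G$. It contains the centers in $S_G$, of which there are at least $k_G$.

*Conclusion.* A group contributes to $C$ only in its last round in $H$, and then within its quota, so the output is feasible. If the loop is left in Step 1 of round $t$, then $t\le m$, and the cost is at most $\rho_t$ by (5) and the first claim. If instead $H$ becomes empty in round $t$, then $t<m$ and $X$ becomes empty too, so (5) bounds the cost by $\rho_{t+1}$. In both cases the cost is at most $\rho_m$.

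Each point of $X$ contributes at most one arc to the exchange graph. A path can therefore be found by breadth-first search, and applied, in time $\mathcal O(n)$. The at most $m$ rounds take time $\mathcal O(m(k+|C_0|)n)$ in total, which is within (1). ∎

## 4. Related Work

**The recursive algorithm** Algorithm 3, the properties of the set $G$, and the recurrence for $\rho_t$ are due to Kleindessner et al. (2019). Their proof treats the first greedy run separately. In every later call it splits the remaining points according to their optimal centers and distinguishes three ways in which the greedy run can proceed. Section 3.2 keeps their recurrence and replaces all of these arguments by one application of Lemma 1.

**Algorithms with factor 3** Chen et al. (2016) obtain the factor 3 under any matroid constraint. The bound $2r+r$, obtained by matching well-separated points to nearby admissible centers, comes from their work. Thejaswi (2026) shows that no smaller factor is possible in polynomial time unless $\mathrm P=\mathrm{NP}$, even for two groups with positive quotas. Two works are closest to Section 3.1.

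First, Jones et al. (2020) use binary search to find the longest prefix $a_1,\dots,a_h$ that can be moved into the quotas by less than $R_h/2$. A second search minimizes the movement of that prefix (see also the account in Jones et al., 2022). Each test is a maximum-flow problem. Their time bound relies on the analysis of Dinic's algorithm and on updating the network between tests. The use of greedy pivots and the quantity $R_h/2$ are taken from their paper, where the latter is the test radius for a whole prefix.

Second, Gadekar et al. (2024) give a short correctness argument for the more general fair $k$-supplier problem. They nest a search over radii inside a search over prefixes, compute a matching for each pair, and return the best candidate. Their running time, $\mathcal O((kn+k^{5/2})\log n\log k)$, is not linear in $n$. Gadekar et al. (2026) also build on this scheme.

What we add is the use of $R_i/2$ as a cap for each pivot separately, which we have not seen elsewhere. It replaces the two-parameter family of matching problems by one cost matrix. The running time then follows by counting loop iterations.

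**Classical tools** Lemma 1 is the packing argument of Gonzalez (1985) and Hochbaum & Shmoys (1986), applied to a set of groups. Lemma 2 is Hall's condition for the pairs of cost at most $r$. Step 2 of Algorithm 2 is the augmenting-path method for bottleneck assignment (Derigs & Zimmermann, 1978), phrased with overfull and underfull groups as in Kleindessner et al. (2019). Appendix A adapts the threshold method for the same problem (see Burkard et al., 2009).

## 5. Discussion

We have shown that linear-time approximation of fair $k$-center needs only one greedy run and one bottleneck assignment. The conclusion of the proof of Theorem 1 uses only that $\sigma$ meets the quotas and that $w(i,\sigma(i))\le r$ for all $i$. Any solver that minimizes $\max_i w(i,\sigma(i))$ subject to the quotas can therefore take the place of Step 2. It would be interesting to know whether a similar cap can replace the guessing of the radius in streaming algorithms for this problem.

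## Appendix A. Running Time Independent of the Number of Groups

A more careful computation of $\sigma$ recovers the running time of Jones et al. (2020), again without a flow algorithm.

**Theorem 3.** *A 3-approximate solution to (2) can be computed in time $\mathcal O((k+|C_0|)n)$.*

*Proof.* We keep Steps 1 and 3 of Algorithm 2. It suffices to find, in time $\mathcal O(kn)$, an assignment that meets the quotas and uses only pairs of cost at most $r$. Note that $R_1\ge\dots\ge R_k$ by (3). Let $J=\{j:k_j>0\}$, so that $|J|\le k$.

*Procedure.* Start with no pivot assigned. Keep a set $E$ of pairs, initially empty, and let $\lambda$ be the largest cost in $E$, or $0$ if $E$ is empty. For $h=1,\dots,k$, run a graph search from $a_h$. In this search a pivot $a_i$ leads to the groups $j$ with $(i,j)\in E$, and a group leads to the pivots assigned to it.

- If an underfull group is reached, assign each pivot on the search path to the group that follows it, and go on to $h+1$. No group becomes overfull.
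- If the search gets stuck, add a cheapest pair of $([h]\times J)\setminus E$ to $E$, and resume the search.

Before each search and after each addition, check whether $\lambda\ge R_h/2$. If so, assign $a_h,\dots,a_k$ arbitrarily to the vacant places and stop.

*Costs.* Suppose the search is stuck. Let $H$ consist of the groups reached and the groups outside $J$. Each of these holds exactly its quota, so $k_H+1$ pivots have been reached, counting $a_h$. Lemma 2 gives a reached pivot $a_i$ and a group $j\notin H$ with $w(i,j)\le r$. This pair lies in $([h]\times J)\setminus E$. Hence $\lambda\le r$ at all times. A pivot $a_i$ that is assigned arbitrarily at the end costs at most $R_i/2\le R_h/2\le\lambda\le r$.

*Time.* Whenever a check finds $\lambda<R_h/2$, each $(i,j)\in E$ has $w(i,j)<R_h/2\le R_i/2$, and so $d(a_i,p_{ij})<R_h/2$. The pivots $a_1,\dots,a_h$ are at least $R_h$ apart and the groups are disjoint, so these points $p_{ij}$ are distinct. Thus $|E|\le n$ at such a moment, and there are at most $n+1$ additions in total.

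If we store the cheapest unused pair of each pivot, an addition takes time $\mathcal O(k+|J|)=\mathcal O(k)$. Each of the at most $k$ searches, including its resumptions, visits each pivot, group and pair of $E$ at most once, and so takes time $\mathcal O(n)$. The total is $\mathcal O(kn)$. ∎
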